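# Person-by-Person Optimality in Witsenhausen's Counterexample: The Exact Boundary Outside a Bounded Parameter Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Li determined the critical curve $k=k_c(\sigma)$ on and above which linear control is globally optimal in Witsenhausen's counterexample. We ask whether, in that region, the controllers can still be trapped in a nonlinear pair that neither can improve alone. We prove that if the initial standard deviation $\sigma$ or the control weight $k$ exceeds an absolute constant, then there is exactly one person-by-person optimal pair if and only if $k\ge k_c(\sigma)$. In that case the optimal transport formulation has no spurious local minimum, and alternating best responses converge to the optimum from every square-integrable initial encoder. Some restriction on the parameters is necessary: for $\sigma\le\frac12$ and small $k$, a nonlinear person-by-person optimal pair coexists with the linear global optimum.

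## 1 Introduction

Witsenhausen's counterexample [1] shows that linear policies can be suboptimal in a linear quadratic Gaussian team. It also shows that coordination can fail, because the best linear pair cannot be improved by either controller acting alone. Policies computed from the individual optimality equations therefore come with no general guarantee of global optimality.

Let $X\sim\mathcal N(0,\sigma^2)$ and $N\sim\mathcal N(0,1)$ be independent. The encoder moves the state to $U=f(X)$, and the decoder observes $Y=U+N$. For $k,\sigma>0$ and Borel policies $f,g$, the cost is

$$J(f,g)=k^2\,\mathbb E(U-X)^2+\mathbb E(U-g(Y))^2. \tag{1}$$

A pair of finite cost is *person-by-person optimal*, or an *equilibrium*, if $f$ minimizes $J(\cdot,g)$ and $g$ minimizes $J(f,\cdot)$. We identify policies that agree almost everywhere.

Lu and Li [2] proved that a linear pair is globally optimal exactly when $k\ge k_c(\sigma)$. Here $k_c(\sigma)=0$ for $\sigma\le\frac12$, and otherwise

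$$k_c(\sigma)=(2-q)\sqrt{1-q^2},\qquad \sigma^2q(2-q)(1+q)^2=1,\quad q\in(0,1). \tag{2}$$

In particular, $k_c(\sigma)<2$ and $k_c(\sigma)\to2$ as $\sigma\to\infty$. The optimal pair is

$$f(x)=\alpha x,\qquad g(y)=\frac{\alpha^2\sigma^2}{1+\alpha^2\sigma^2}\,y,\qquad\text{where}\quad k^2(1-\alpha)=\frac{\alpha}{(1+\alpha^2\sigma^2)^2}. \tag{3}$$

This raises a further question: **is the linear pair the only equilibrium wherever it is optimal?** In a nonconvex problem, one would expect a competing local solution to appear first and become optimal only later. Nonlinear equilibria would then occupy a band above the critical curve. We show that, outside a bounded set of parameters, there is no such band.

### 1.1 Contributions

Our main result (Theorem 1) gives an absolute constant $M$ such that, whenever $\max\{k,\sigma\}\ge M$,

$$k\ge k_c(\sigma)\iff\text{there is exactly one equilibrium}\iff\text{every equilibrium is globally optimal}.$$

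The statement covers all Borel policies and includes the points on the curve. When these conditions hold, alternating best responses converge globally and the transport functional has a single local minimizer (Corollary 1). We do not compute $M$.

The exceptional set cannot be removed. For $\sigma\le1$ and sufficiently small $k$, we construct a nonlinear equilibrium (Theorem 2). This range contains part of the linear region, including a piece of the critical curve.

The difficulty is that the inequality behind [2] has no slack on the curve, since perturbations on distant tails asymptotically saturate it. We combine a pointwise form of that inequality with an identity obtained by dilating the source (Lemmas 3, 5 and 6). Together they show that the decoder's nonlinearity is concentrated where the source density is nearly flat. There a separate inequality holds with constant $3.81$ (Lemmas 7 and 8), whereas an equilibrium would require a constant close to $4$.

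### 1.2 Related Work

Radner [3] showed that individual optimality implies global optimality in static teams, under convexity and regularity assumptions. Ho and Chu [4] obtained linear optimality for partially nested Gaussian teams. Neither result applies to (1).

Witsenhausen [1] proved that an optimum exists and found two linear equilibria at $(k,\sigma)=(0.2,5)$. Ajorlou and Jadbabaie [6] constructed nonlinear equilibria for large $\sigma$ and $k^2\sigma^2$ of order one. Alternating updates of the controllers are a standard numerical method [7]. Telsang, Djouadi and Charalambous [8] derive integral equations for individual optimality and state a uniqueness result for their fixed point. The examples just cited show that equilibria themselves are not unique for all parameters, and we do not use that result.

Wu and Verdú [5] introduced the optimal transport formulation and the analytic left inverse of an optimal encoder. Zhu [9] studies the second variation along Gaussian laws, which is a local question. Recent papers certify the benchmark cost [10] and rule out closed forms for nonlinear optima [11]. The closest work is [2], which proves uniqueness of the *optimum* above the curve. Its comparison of costs does not exclude more expensive equilibria, and its tail argument changes both controllers at once.

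Lemma 5 is a conditional version of the smoothing inequality in [2], whose later version credits ideas of [12]. Using a dilation identity to exclude solutions goes back to Pohozaev [13]. Monteiro and Tourky [14] recently proved equilibrium uniqueness in Kyle's Gaussian trading model, a signaling game with different payoffs.

## 2 Necessary Conditions

**Notational Convention.** We write $\|\cdot\|$ for the $L^2$ norm, and $\varphi,\Phi$ for the standard normal density and distribution function. A bar denotes conditional expectation given $Y$, regarded as a function of $y$. The equation in (3) always has a root $\alpha\in(0,1)$. Fix one and put

$$v=\alpha^2\sigma^2,\qquad r=\sqrt{\frac v{1+v}},\qquad s=\frac1{\sqrt{1+v}},\qquad \kappa=k^2+s^4 .$$

Then $r^2+s^2=1$ and $\kappa\alpha=k^2$.

**Lemma 1** (Lu and Li [2, Theorem 1 and its proof]). *If $k<k_c(\sigma)$, no linear pair is globally optimal. If $k\ge k_c(\sigma)$, the root $\alpha\in(0,1)$ is unique, the pair (3) is the unique global optimum, and*

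$$\kappa\ge(1+r)^2. \tag{4}$$

We next record standard facts about best responses; compare [2, 5, 11]. For $f(X)\in L^2$, let $p$ be the density of $Y$, and define

$$g_f(y)=\mathbb E[U\mid Y=y],\qquad R(u)=\mathbb E\,(u-g_f(u+N))^2 .$$

**Lemma 2.** *The conditional moments of $U$ given $Y=y$ grow at most polynomially in $y$. The best response $\tilde f$ to $g_f$ is unique up to null sets. It has a nondecreasing version such that $\tilde f(x)$ minimizes $k^2(u-x)^2+R(u)$ for every $x$. Moreover,*

$$|g_f(y)-y|\le|y|+\|U\|,\qquad k|\tilde f(x)-x|\le R(x)^{1/2}\le|x|+\|U\|+2. \tag{5}$$

*Proof.* Bayes' rule and Jensen's inequality give

$$\mathbb E[e^{N^2/2}\mid Y=y]=\frac1{\sqrt{2\pi}\,p(y)}\le\exp\Big(\tfrac12\mathbb E(y-U)^2\Big).$$

This proves the moment bounds and the bound on $g_f$. The bound on $R$ follows from the triangle inequality.

Since $R$ is continuous and nonnegative, the set of minimizers at each $x$ is nonempty and compact. If $u,u'$ are minimizers at $x,x'$, adding their optimality inequalities gives $(u-u')(x-x')\ge0$. Hence the minimizer is unique outside a countable set of $x$, and the largest minimizer is nondecreasing. Comparison with $u=x$ completes (5). ∎

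For an equilibrium we always use this version of $f$, and we take $g=g_f$. We measure its deviation from (3) by

$$S=\alpha X,\qquad \delta=U-S,\qquad w(y)=g(y)-r^2y .$$

Let $\gamma=\mathcal N(0,1+v)$, and let $h$ be the density of $Y$ relative to $\gamma$. Put $\nu=\bar N=s^2y-w$ and $V=\operatorname{Var}(U\mid Y)$. Differentiating the Gaussian kernel gives, for polynomially bounded $\zeta=\zeta(X)$,

$$\nu=-p'/p,\qquad \bar\zeta'=\operatorname{Cov}(\zeta,U\mid Y),\qquad w'=V-r^2 .$$

Since $u-g(u+N)=s^2(u+N)-N-w(u+N)$, Gaussian integration by parts yields $R(u)=s^4u^2+r^4-\Psi(u)$, where

$$\Psi(u)=\mathbb E\,\psi(u+N),\qquad \psi=2s^2yw-2w'-w^2=2(\nu w-w')+w^2 .$$

Thus $f(x)$ minimizes $\kappa(u-\alpha x)^2-\Psi(u)$. Taking $w=0$ in this calculation shows that (3) is an equilibrium for all parameters. With $T(u)=u-\Psi'(u)/(2\kappa)$, the first and second order conditions read

$$2\kappa\delta=\Psi'(U),\qquad T(U)=S,\qquad T'(U)\ge0. \tag{6}$$

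By (5), $Y$ has all moments. By Lemma 2 and (6), the conditional moments of $U$ and $X$, and their derivatives, grow at most polynomially. This justifies the integrations by parts below.

Define

$$W^2=\mathbb E\delta^2,\quad I=\mathbb E\,w(Y)^2,\quad \Gamma=\mathbb E\,w'(Y)^2,\quad \mu=\mathbb EU^2-v,\quad \xi=S/\sqrt v .$$

Our goal is to prove $W=0$. Lemma 3 collects four identities, the last of which is the dilation identity.

**Lemma 3.** *Every equilibrium satisfies*

$$\kappa W^2=s^2\,\mathbb E[\bar\delta w]+\mathbb E[\bar\delta'w'], \tag{7}$$

$$(\kappa-4r^2s^4)\mu=2\Gamma+2(s^2-r^2)I-\kappa W^2, \tag{8}$$

$$\kappa\,\mathbb E[T'(U)-1]=\Gamma+2s^2I-2s^6\mu, \tag{9}$$

$$\mathbb E[\xi^2(\kappa\delta^2-\psi(Y))]=2\kappa W^2-I-\kappa\mu. \tag{10}$$

*Proof.* For a smooth function $m$ of $Y$, polynomially bounded together with its derivative, we have $\mathbb E m'=\mathbb E[m\nu]$. Since $\psi'=2s^2w+2(\nu w'-w'')$, it follows that

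$$\mathbb E[m\psi]=\mathbb E[mw^2+2m'w],\qquad \mathbb E[m\psi']=2s^2\mathbb E[mw]+2\mathbb E[m'w']. \tag{11}$$

The choices $m=y$ and $m=w$ in $\mathbb E m'=\mathbb E[m\nu]$ give

$$\mathbb E[Yw]=s^2\mu,\qquad \mathbb Ew'=s^4\mu-I .$$

Also, $2\mathbb E[U\delta]=\mu+W^2$ and $2\mathbb E[S\delta]=\mu-W^2$.

By (6), $2\kappa\,\mathbb E[\zeta\delta]=\mathbb E[\bar\zeta\psi']$. Taking $\zeta=\delta$ and applying (11) gives (7). Taking $\zeta=U$, for which $\bar\zeta=r^2y+w$, gives (8). The choice $m=\nu$ gives

$$\mathbb E\Psi''(U)=\mathbb E[\nu\psi']=4s^2\mathbb Ew'-2\Gamma,$$

which is (9).

Finally, let $c(t)=\min_u\{\kappa(u-t)^2-\Psi(u)\}$. The function $c(t)-\kappa t^2$ is concave and has supergradient $-2\kappa f(x)$ at $t=\alpha x$. Hence $c$ is locally Lipschitz and $c'(S)=-2\kappa\delta$ almost surely. Gaussian integration by parts gives

$$\mathbb E[(\xi^2-1)c(S)]=\mathbb E[Sc'(S)]=-\kappa(\mu-W^2).$$

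Since $c(S)=\kappa\delta^2-\Psi(U)$ and $\mathbb E\psi=I$, this proves (10). ∎

For large $\sigma$, we need a much stronger growth bound than (5).

**Lemma 4.** *Suppose $k\ge\frac32$ and $\sigma\ge13$. Put $\beta(x)=1+|x|/\sigma^2$. Every equilibrium satisfies*

$$k|f(x)-x|\le119\,\beta(x),\qquad \mathbb E[N^2\mid Y=y]^{1/2}\le117\,\beta(y).$$

*Proof.* Let $B_A(x)=A+\min\{A/\sigma^2,\frac23\}|x|$. By (5), the bound $|f(x)-x|\le B_A(x)$ holds for all $x$ when $A$ is large. Suppose it holds for some $A\ge100$, so that $B_A\ge100\beta$.

Fix $y$, and abbreviate $B=B_A(y)$ and $\beta=\beta(y)$. For $x=y+t$, put $z=|y-f(x)|$. Then

$$|t|/3-B\le z\le B+5|t|/3 .$$

The posterior density of $t$ is proportional to

$$\exp\Big(-\frac{ty}{\sigma^2}-\frac{t^2}{2\sigma^2}-\frac{z^2}2\Big).$$

Restricting to $|t|\le1$ shows that its integral is at least $2\exp(-\beta-(B+2)^2/2)$. On the other hand,

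$$-ty/\sigma^2\le(\beta-1)|t|\le-|t|+3\beta(z+B).$$

Maximizing the exponent over $z$ and integrating $e^{-|t|}$, we obtain

$$\log\mathbb E[e^{B|N|}\mid Y=y]\le3\beta B+\frac{(B+3\beta)^2}2+\beta+\frac{(B+2)^2}2\le B^2+15.5\,\beta B .$$

By Markov's inequality, $|N|$ exceeds $B+15.5\beta+z'$ with conditional probability at most $e^{-z'}$ for each $z'\ge0$. Therefore $\mathbb E[N^2\mid Y=y]^{1/2}\le B+17\beta$. In particular, $|\nu|\le B_A+17\beta$ everywhere, and

$$k|f(x)-x|\le R(x)^{1/2}=\|\nu(x+N)-N\|\le B_A(x)+19\beta(x)\le\tfrac65B_A(x).$$

It follows that $|f(x)-x|\le\frac45B_A(x)\le B_{4A/5}(x)$. By iteration, the assumed bound holds with $A=100$. Since $B_{100}=100\beta$, the two estimates follow. ∎

**Consequences of Lemma 4.** We say that *(H) holds* if $k\ge k_c(\sigma)$ and $\sigma\ge\sigma_0$. Here $\sigma_0$ is an absolute constant that will be increased finitely many times. The letter $C$ denotes absolute constants.

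Under (H), we have $k\ge\frac32$, $\kappa\le4k^2$ and $\alpha=k^2/\kappa\ge\frac23$. Thus $s$ is comparable to $1/\sigma$, uniformly in $k$, and we may assume that $s$ is small and $r\ge\frac12$. Put

$$b=1+s^2|Y|,\qquad Z=\frac{S-r^2Y}{r}=\frac{s^2Y-N-\delta}{r}.$$

Since $1-\alpha=s^4/\kappa$, Lemma 4 gives $\sqrt\kappa|\delta|\le C(1+s^2|X|)$. Substituting $|X|\le\frac32(|U|+|\delta|)$ and absorbing the last term, we obtain

$$\sqrt\kappa|\delta|\le C(1+s^2|U|),\qquad \sqrt\kappa|\delta|+|Z|\le C(b+|N|),\qquad \overline{N^2}\le Cb^2. \tag{12}$$

## 3 Sufficient Condition

We now show that $k\ge k_c(\sigma)$ forces an equilibrium to be linear when one of the parameters is large. With $Z$ as above, $w=\bar\delta+r\bar Z$. Let $\varsigma$ and $\tau$ be the conditional standard deviations of $\delta$ and $Z$ given $Y$. Define

$$L=\kappa\overline{\delta^2}-w^2,$$

$$D=\big(\kappa-(1+r)^2\big)\overline{\delta^2}+(1+r)\varsigma^2+r(\bar\delta-\bar Z)^2+r(1+r)(\tau-1)^2 .$$

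By (4), every term of $D$ is nonnegative when $k\ge k_c(\sigma)$. Lemma 5 bounds $D$ by $L$ on average, with or without a quadratic weight.

**Lemma 5.** *If $k\ge k_c(\sigma)$, every equilibrium satisfies*

$$\mathbb E\bar Z^2\le W^2,\qquad I\le4W^2,\qquad \mathbb ED\le\kappa W^2,\qquad \mathbb E[Y^2D]\le\mathbb E[Y^2L]+4W^2 .$$

*Proof.* Under the linear encoder, $Z$ is standard normal and independent of the observation. Under $f$, its conditional law given $Y$ has density $\Lambda/h$ relative to the standard normal law, where

$$\Lambda=\frac{\varphi(Y-U)}{\varphi(Y-S)}=\exp(\delta N+\delta^2/2).$$

A law with mean $\bar Z$ and variance $\tau^2$ has relative entropy at least $\frac12(\bar Z^2+\tau^2-1-\log\tau^2)$ with respect to $\mathcal N(0,1)$. Using $\log\tau\le\tau-1$ and $\log h\ge1-1/h$, we get

$$\bar Z^2+(\tau-1)^2\le\overline{\delta^2}+2\overline{\delta N}-2(1-1/h). \tag{13}$$

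Both $\delta N$ and $1-1/h(Y)$ have mean zero. Hence $\|\bar Z\|\le W$, and $\|w\|\le(1+r)W$.

Insert (13) into the identity

$$w^2=(1+r)(\bar\delta^2+r\bar Z^2)-r(\bar\delta-\bar Z)^2 .$$

The result is

$$L\ge D+2r(1+r)\big(1-1/h-\overline{\delta N}\big).$$

Taking expectations proves the third claim. For the fourth, multiply by $Y^2$ and use

$$\mathbb E[Y^2(1-1/h)]=\mu,\qquad \mathbb E[Y^2\delta N]=2\mathbb E[U\delta]=\mu+W^2 .\qquad∎$$

The dilation identity (10) has a quadratic weight in the source, whereas Lemma 5 has one in the observation. The next lemma controls the difference.

**Lemma 6.** *Under (H), every equilibrium satisfies $s^2\,\mathbb E[Y^2D]\le C\kappa W^2$.*

*Proof.* Put

$$\eta=sY,\qquad \omega=\varsigma+|\tau-1|+|\bar\delta-\bar Z|,\qquad \mathcal E=\kappa W^2+\mathbb E[b^2D].$$

Note that $\xi=r\eta+sZ$. The inequality $r(1+r)\le\kappa/2$ and the bounds (12) give

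$$\omega^2+\kappa\varsigma^2\le CD,\qquad \omega+|w|+|\nu|+|\bar Z|+\sqrt\kappa|\bar\delta|+|s\bar\xi|\le Cb. \tag{14}$$

Since $U=r^2Y+rZ+\delta$, we have $|\sqrt V-r|\le\omega$. Also $|\bar\delta'|\le\varsigma\sqrt V$ and $r\bar Z'=w'-\bar\delta'$. Therefore

$$|\bar\delta'|\le Cb\varsigma,\qquad |w'|+|\bar Z'|+|\tau^2-1|\le C\omega(1+\omega)\le Cb\omega. \tag{15}$$

In particular, $\Gamma\le C\mathcal E$. Lemma 5 and (8) give $\kappa|\mu|\le C\mathcal E$. Thus (10) implies

$$\mathbb E[\xi^2(\kappa\delta^2-\psi)]\le C\mathcal E. \tag{16}$$

We also need the estimate

$$\kappa\,\mathbb E[N^2\bar\delta^2]=\kappa\,\mathbb E[\nu^2\bar\delta^2]+\kappa\,\mathbb E[V\bar\delta^2]\le C\mathcal E. \tag{17}$$

For the first term, use $\nu\bar\delta=\overline{N\delta}+\bar\delta'$, together with $\mathbb E[N^2\delta^2]=W^2$ and (15). For the second, use $V\le2+2\omega^2$ and $\kappa\bar\delta^2\omega^2\le Cb^2D$.

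We now change the weight in (16) in three steps.

*Step 1: the decoder term.* Since $\overline{\xi^2}=\bar\xi^2+s^2\tau^2$, (11) gives

$$\mathbb E[\xi^2\psi]=\mathbb E[\bar\xi^2w^2]+4\mathbb E[\bar\xi\bar\xi'w]+s^2I+s^2\mathbb E[(\tau^2-1)\psi].$$

Here

$$\bar\xi\bar\xi'=r^2s^2Y+rs^2\bar Z+s\bar\xi\bar Z' .$$

After multiplication by $w$, the first summand has mean $r^2s^4\mu$, and the second has mean at most $CW^2$ in absolute value. Moreover, $|\psi|\le Cb(|w|+\omega)$, and (14) gives

$$b\,\omega(1+\omega)|w|\le C(b^2\omega^2+w^2).$$

With (15), these bounds control both the third summand and $(\tau^2-1)\psi$. Hence

$$\mathbb E[\xi^2\psi]\le\mathbb E[\bar\xi^2w^2]+C\mathcal E .$$

*Step 2: the encoder term.* Write $\tilde Z=Z-\bar Z$ and $\tilde\delta=\delta-\bar\delta$. We have $\xi^2\ge\bar\xi^2+2s\bar\xi\tilde Z$ and $|s\bar\xi|\le Cb$. Also,

$$\big|\mathbb E[\tilde Z\delta^2\mid Y]\big|\le2|\bar\delta|\varsigma(1+\omega)+\mathbb E\big[|\tilde Z|\tilde\delta^2\mid Y\big].$$

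By (14), the first term satisfies

$$\kappa b|\bar\delta|\varsigma(1+\omega)\le\kappa\bar\delta^2+Cb^2D .$$

For the second term, (12) gives $b|\tilde Z|\le C(b^2+N^2)$. Using (14) and (17),

$$\kappa\,\mathbb E[(b^2+N^2)\tilde\delta^2]\le\kappa\,\mathbb E[b^2\varsigma^2]+2\kappa W^2+2\kappa\,\mathbb E[N^2\bar\delta^2]\le C\mathcal E .$$

It follows that $\kappa\,\mathbb E[\xi^2\delta^2]\ge\kappa\,\mathbb E[\bar\xi^2\delta^2]-C\mathcal E$. Together with Step 1 and (16), this proves $\mathbb E[\bar\xi^2L]\le C\mathcal E$.

*Step 3: replacing $\bar\xi^2$ by $\eta^2$.* The identities $\bar\xi=r\eta+s\bar Z$ and $\nu+\bar\delta=s\eta-r\bar Z$ imply

$$|\bar\xi^2-\eta^2|=|\bar Z^2-(\nu+\bar\delta)^2|\le Cb(\omega+|\nu|).$$

Writing $w=(1+r)\bar\delta-r(\bar\delta-\bar Z)$ gives $|L|\le C(D+\omega|\bar\delta|)$. Consequently,

$$|(\bar\xi^2-\eta^2)L|\le C(b^2D+\nu^2\bar\delta^2).$$

By (17), we obtain $\mathbb E[\eta^2L]\le C\mathcal E$.

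Lemma 5 now gives $\mathbb E[\eta^2D]\le C\mathcal E$. Since $b^2\le2+2s^2\eta^2$, it also gives

$$\mathcal E\le3\kappa W^2+2s^2\,\mathbb E[\eta^2D].$$

For small $s$, the last term can be absorbed. ∎

**Consequences of Lemma 6.** Let

$$\Omega=\{|Y|>s^{-3/2}\},\qquad \Gamma_0=\mathbb E[w'^2;\Omega^c].$$

On $\Omega$ we have $b^2\le4s\eta^2$. Hence (14), (15) and Lemma 6 give

$$\mathbb E[w'^2+\bar\delta'^2;\Omega]\le Cs\kappa W^2 .$$

On $\Omega^c$ we have $b\le2$, so $|\bar\delta'|\le C\varsigma$. Substitution into (7) yields

$$\kappa W^2\le2s^2W^2+Cs\kappa W^2+CW\Gamma_0^{1/2}.$$

For small $s$, this implies $\kappa^2W^2\le C\Gamma_0$. Since $\kappa\ge1$, we conclude that

$$\kappa W^2\le C\Gamma_0,\qquad \Gamma\le(1+Cs)\Gamma_0. \tag{18}$$

It remains to bound $\Gamma_0$. The following inequality supplies a constant below $4$.

**Lemma 7.** *Let $G\sim\mathcal N(0,1)$ and $\theta(z)=3+\frac12(z^2-1)_+^2$. Suppose $\rho\ge0$ and $m=\mathbb E\rho(G)\in(0,\infty)$, and suppose the density $\rho\varphi/m$ has finite variance $1+t$. Then*

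$$mt^2\le\mathbb E\big[\theta(G)(\rho(G)-1)^2\big].$$

*Moreover, $\mathbb E\theta(G)<3.81$.*

*Proof.* Put $H=(G^2-1)_+$. Direct integration gives

$$c_+:=\mathbb EH^2=4\varphi(1)+4(1-\Phi(1))<1.61,$$

which proves the last claim.

Let $\ell=mt^2$, $Q_0=\mathbb E(\rho-1)^2$ and $Q_1=\mathbb E[H^2(\rho-1)^2]$. We may assume that $Q_0$ and $Q_1$ are finite. Let $m_1$ be the mean of $\rho\varphi/m$. Bessel's inequality for $1$, $G$ and $(G^2-1)/\sqrt2$ gives

$$Q_0\ge(m-1)^2+m^2m_1^2+\frac{m^2}2(t+m_1^2)^2\ge(m-1)^2+\frac{m\ell}2\ge\frac\ell2-\frac{\ell^2}{16}.$$

The middle inequality uses $t\ge-1$, and the last follows by minimizing over $m$. Thus $3Q_0\ge\ell$ if $m\ge\frac23$ or $\ell\le\frac83$.

In the remaining case, $t^2>4$, so $t>2$ and $mt\le\mathbb E[\rho H]$. Two applications of Cauchy–Schwarz give

$$\ell\le\mathbb E[\rho H^2]\le c_++\sqrt{c_+Q_1}.$$

Since $c_+<\frac53<\ell$, we have $Q_1\ge\frac35(\ell-\frac53)^2$. Therefore

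$$3Q_0+\frac12Q_1-\ell\ge\frac9{80}\ell^2-\frac\ell2+\frac56>0,$$

because this quadratic has discriminant $-\frac18$. ∎

**Lemma 8.** *Let $\mathcal A=\mathbb E[T'(U)-1]+\mu/(2v)$. Under (H), every equilibrium satisfies*

$$\Gamma_0\le3.9\,\mathcal A+C\sqrt s\,W^2 .$$

*Proof.* Let $\Sigma=f(\mathbb R)$, which is a Borel set. By (6), the smooth function $T$ maps $\Sigma$ bijectively onto $\mathbb R$, and $T'\ge0$ on $\Sigma$. The area formula shows that $U$ has density

$$\rho=\mathbf 1_\Sigma\,T'e^{\varepsilon},\qquad \varepsilon(u)=\frac{u^2-T(u)^2}{2v},$$

relative to $\gamma_0=\mathcal N(0,v)$. Put $d(u)=u-T(u)$ on $\Sigma$, so that $d(U)=\delta$. Off $\Sigma$, set $d=\varepsilon=0$. By (12),

$$|d|\le C(1+s^2|u|),\qquad |\varepsilon|\le Cs^2|d|(1+|u|). \tag{19}$$

Define $F=\rho^2e^{-\varepsilon}-2\rho+1+\rho\varepsilon$. Then $\int F\,d\gamma_0=\mathcal A$. We claim that

$$F\ge(\rho-1)^2-\varepsilon\rho(\rho-1),\qquad (\rho-1)^2\le8e^{|\varepsilon|}F. \tag{20}$$

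The first inequality follows from $e^{-\varepsilon}\ge1-\varepsilon$. The second is clear where $\rho=0$. Elsewhere,

$$F=\rho(T'-1-\log T')+(\rho\log\rho-\rho+1),$$

and both terms are nonnegative. If $\rho\le4e^{|\varepsilon|}$, Taylor's theorem bounds the second term below by $(\rho-1)^2/(8e^{|\varepsilon|})$. Otherwise $T'>4$, and the first term is at least $\rho T'/4\ge\rho^2e^{-|\varepsilon|}/4$. This proves (20).

Fix $y$ and apply Lemma 7 to $z\mapsto\rho(r^2y+rz)$. In this application, $m=h(y)$ and $w'(y)=r^2t$. Integrate the resulting inequality against $\gamma$ over $|y|\le s^{-3/2}$. Since $r\le1$, Fubini's theorem gives

$$\Gamma_0\le\int(\rho-1)^2\,\Theta\,d\gamma_0,\qquad \Theta(u)=\mathbb E\Big[\theta\Big(\frac{s^2u}r-rN\Big);\ |u+N|\le s^{-3/2}\Big].$$

Suppose first that $|u|\le2s^{-3/2}$. Then $|s^2u/r|\le4\sqrt s$, so $\Theta(u)\le3.82$ for small $s$. By (19), we have $|d|\le C$ and $|\varepsilon|\le C\sqrt s|d|$. Considering $\rho\le2$ and $\rho>2$ separately gives

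$$\rho|d||\rho-1|\le C(\rho-1)^2+\rho d^2 .$$

The first inequality in (20) therefore yields

$$(\rho-1)^2\Theta\le3.9F+C\sqrt s\,\rho d^2 .$$

Suppose next that $|u|>2s^{-3/2}$. The event defining $\Theta$ requires $|N|\ge|u|/2$, so $\Theta(u)\le Ce^{-u^2/10}$. By (19), $|\varepsilon|\le C+Cs^4u^2$. For small $s$, the second inequality in (20) gives $(\rho-1)^2\Theta\le F$.

Integrating over the two regions and using $\int\rho d^2\,d\gamma_0=W^2$ proves the lemma. ∎

The preceding lemmas will settle the case of large $\sigma$. For bounded $\sigma$ and large $k$, a direct comparison is enough.

**Lemma 9.** *For every $\sigma_1>0$ there is $k_1\ge2$ such that (3) is the only equilibrium whenever $\sigma\le\sigma_1$ and $k\ge k_1$.*

*Proof.* Let $k\ge2$, and let $C_1$ denote constants depending only on $\sigma_1$. By (5),

$$k\|U-X\|\le2\sigma+2+\|U-X\| .$$

Hence $\|U\|\le3\sigma+2$ and $|w(y)|\le C_1(1+|y|)$.

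Compare the action $U$ with the action $S$. Since $\int\psi\,d\gamma=-\int w^2d\gamma$, we obtain

$$\kappa W^2\le I+\int w^2\,d\gamma\le3I+C_1\int_{\{h<1/2\}}(1+y^2)\,d\gamma. \tag{21}$$

Split $N=N_1+N_2$ into independent centered normal variables of variance $\frac12$. Let $h_1$ be the density of $U+N_1$ relative to the law of $Y_1=S+N_1$, and put $\phi=(1-h_1)_+$. Convexity of relative entropy gives

$$\mathbb E\,\phi(Y_1)^2\le2\,\mathbb E\big[(h_1\log h_1-h_1+1)(Y_1)\big]\le2W^2 .$$

Let $\phi_0(y)=\mathbb E[\phi(Y_1)\mid Y_1+N_2=y]$. Since $h$ is the corresponding conditional expectation of $h_1$, we have $\phi_0\ge1-h$.

We use Nelson's hypercontractive inequality [15]. For jointly Gaussian variables with correlation $\varrho$, conditional expectation is a contraction from $L^2$ to $L^{1+\varrho^{-2}}$. Here

$$1+\varrho^{-2}=2+\frac1{2v+1}\ge2+\frac1{2\sigma_1^2+1}.$$

Hölder's inequality now gives

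$$\int_{\{h<1/2\}}(1+y^2)\,d\gamma\le4\int(1+y^2)\phi_0^2\,d\gamma\le C_1W^2 .$$

By Lemma 5 and (21), $\kappa W^2\le C_1W^2$. Thus $W=0$ once $k^2>C_1$. ∎

We can now identify the boundary.

**Theorem 1.** *There is an absolute constant $M$ such that, whenever $\max\{k,\sigma\}\ge M$, the following are equivalent:*

1. *$k\ge k_c(\sigma)$.*
2. *There is exactly one equilibrium, up to null sets.*
3. *Every equilibrium is globally optimal.*

*When these conditions hold, the equilibrium is the linear pair (3).*

*Proof.* A global optimum exists [1] and is an equilibrium, so (2) in the list implies (3). The linear pair is always an equilibrium, so Lemma 1 shows that the third condition implies the first. These two implications hold for all parameters.

For the remaining implication, first assume (H) and consider any equilibrium. Equations (8) and (9), Lemma 5, and $1/v\le4s^2$ give

$$\kappa\mathcal A\le\Gamma+Cs^2(\Gamma+\kappa W^2).$$

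By (18), the right side is at most $(1+Cs)\Gamma_0$. Lemma 8 and another use of (18) yield

$$\Gamma_0\le\Big(\frac{3.9}{\kappa}+C\sqrt s\Big)\Gamma_0\le\Big(\frac{3.9}{(1+r)^2}+C\sqrt s\Big)\Gamma_0 .$$

As $\sigma\to\infty$, the last coefficient tends to $3.9/4$, uniformly in $k\ge k_c(\sigma)$. Fix $\sigma_0$ so large that it is less than one. Then $\Gamma_0=0$, and (18) gives $W=0$. Thus $f(x)=\alpha x$, and the decoder is its conditional mean.

Finally, apply Lemma 9 with $\sigma_1=\sigma_0$, and take $M=\max\{\sigma_0,k_1\}$. ∎

Uniqueness has consequences for optimization. The transport functional of [5] is

$$\mathcal J(Q)=k^2W_2^2(\mathcal N(0,\sigma^2),Q)+\operatorname{mmse}(Q).$$

Here $Q$ has finite second moment, and $\operatorname{mmse}(Q)$ is the least mean square error in estimating $U\sim Q$ from $U+N$.

**Corollary 1.** *Suppose $\max\{k,\sigma\}\ge M$ and $k\ge k_c(\sigma)$.*

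1. *Start from any $f_0$ with $f_0(X)\in L^2$. Let $g_n=g_{f_n}$, and let $f_{n+1}$ be the best response to $g_n$. Then $f_n(X)\to\alpha X$ in $L^2$, and $J(f_n,g_n)$ converges to the optimal cost.*
2. *The only local minimizer of $\mathcal J$ in the $W_2$ metric is $\mathcal N(0,\alpha^2\sigma^2)$.*

*Proof.* The costs satisfy

$$J(f_{n+1},g_{n+1})\le J(f_{n+1},g_n)\le J(f_n,g_n),$$

so they decrease to a limit $J_\infty$, and $\|f_n(X)\|$ is bounded. By Lemma 2, the functions $f_n,g_n$ for $n\ge1$ obey a common linear growth bound. They are also nondecreasing.

By Helly's theorem, every subsequence has a further subsequence along which $f_n\to f$ pointwise and in $L^2$. Along it, Bayes' formula gives $g_n\to g_f$ pointwise, and monotonicity makes this convergence locally uniform. Dominated convergence gives $J(f,g_f)=J_\infty$. For every square-integrable $\tilde f$, it also gives

$$J(\tilde f,g_f)=\lim J(\tilde f,g_n)\ge\lim J(f_{n+1},g_n)=J_\infty .$$

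Thus $(f,g_f)$ is an equilibrium. Theorem 1 identifies it and proves the first claim.

Let $Q$ be a local minimizer, and let $f$ be the monotone transport onto $Q$. Suppose $J(\tilde f,g_f)<J(f,g_f)$, and let $\tilde Q$ be the law of $\tilde f(X)$. The laws $Q_t=(1-t)Q+t\tilde Q$ converge to $Q$ in $W_2$ as $t\downarrow0$. They satisfy

$$\mathcal J(Q_t)\le(1-t)J(f,g_f)+tJ(\tilde f,g_f)<\mathcal J(Q),$$

a contradiction. Hence $(f,g_f)$ is an equilibrium, and Theorem 1 applies. ∎

Below the curve, global convergence to an optimum fails, since a suboptimal linear pair is a fixed point of the iteration. The next result shows that it can also fail above the curve when both parameters are small.

**Theorem 2.** *There is $k_0>0$ such that a nonlinear equilibrium exists whenever $0<k\le k_0$ and $0<\sigma\le1$. In particular, the equivalence in Theorem 1 fails for $0<k\le k_0$ and $\sigma\le\frac12$, and at points of the critical curve near $(k,\sigma)=(0,\frac12)$.*

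*Proof.* Define $a>0$ by $k^2=e^{-a^2/2}$, and take $a$ large. Minimize $J(f,g_f)$ over odd square-integrable encoders subject to

$$\mathbb P(a/2\le U\le3a/2)\ge\tfrac14. \tag{22}$$

A minimizer exists. Indeed, monotone rearrangement preserves the law of $U$ and does not increase the cost. Helly's theorem then gives a pointwise limit of a minimizing sequence, and (22) is preserved because the interval is closed. Both costs are lower semicontinuous by Fatou's lemma. For the estimation cost, apply it to $p(y)\operatorname{Var}(U\mid Y=y)$, which converges pointwise, as in [10].

The pair $f=g=a\operatorname{sgn}$ has cost at most

$$k^2(a^2+1)+4a^2(1-\Phi(a))\le k^2(a+1)^2 .$$

The minimizer therefore satisfies

$$\|U\|\le a+2,\qquad \mathbb E(U-g_f(Y))^2\le(a+1)^2e^{-a^2/2}. \tag{23}$$

We claim that $\mathbb P(|U|\le0.99a)\le0.01$. Suppose not. If $\mathbb P(|U|\le1)>0.005$, consider the sets $[-1,1]$ and $[a/2,3a/2]$. Otherwise, consider $[1,0.99a]$ and its reflection. In either case, the two sets have probability at least $0.0025$ each, are at distance at least one, and lie in an interval of length $1.98a$.

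For every $y$ within distance one of the center of that interval, $g_f(y)$ is at distance at least $\frac12$ from one of the sets. The estimation error is thus at least

$$2\cdot\tfrac14\cdot0.0025\,\varphi(0.99a+1).$$

For large $a$, this contradicts (23) and proves the claim.

Combining the claim with $\mathbb EU^2\le1.01a^2$ gives $\mathbb P(|U|>3a/2)<0.04$. Hence

$$\mathbb P(a/2\le|U|\le3a/2)>0.95. \tag{24}$$

By symmetry, the constraint (22) is strict.

Since $g_f$ is odd, its best response $\tilde f$ is odd almost everywhere. If $\tilde f$ improved on $f$, we could substitute it on a symmetric set of small positive probability where its conditional cost is strictly lower. This would reduce the cost and preserve (22). Therefore $(f,g_f)$ is an equilibrium. No centered Gaussian law satisfies (24), so $f$ is nonlinear.

The last assertion follows from Lemma 1 and from $k_c(\sigma)\to0$ as $\sigma\downarrow\frac12$. ∎

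## 4 Conclusions

Outside a bounded set of parameters, the curve that separates linear from nonlinear optimality also separates one equilibrium from several. On and above this part of the curve, individual optimality guarantees global optimality, and alternating best responses find the optimum from every square-integrable start. For small parameters, the two boundaries differ.

We have not determined the region of uniqueness inside the bounded set. In particular, the proof does not show whether the two boundaries already coincide at the classical value $\sigma=5$.
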